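# A study of separable sums: one linear bit can make an easy problem hard for the (1+1) evolutionary algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether a problem that is easy for the (1+1) evolutionary algorithm stays easy when a linear function of new variables is added to it. The algorithm uses standard bit mutation and strict selection, and time is the mean first hitting time from the worst initial string. Let $g$ be linear with positive weights on $m\le n$ bits, and let $Cn\ln n\le B\le 2^n$ for a suitable constant $C$. Over all $n$-bit functions $f$ with time at most $B$, the largest time on $f(x)+g(y)$ is shown to be $\exp(\Theta(\min\{n,mB/n\}))$. Thus one extra bit can raise the time from $O(n^2)$ to $e^{\Omega(n)}$, and $O(n\ln n)$ is the weakest time bound which guarantees that the sum with one bit is easy. Two further examples are given: an $O(n\ln n)$ problem whose sum with a copy of itself is exponentially hard, and an exponentially hard problem that is solved in time $O(n\ln n)$ once a bit is added.

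**Key words:** drift analysis, evolutionary computation, first hitting time, problem classification, separable functions

## 1. Introduction

A basic question about evolutionary algorithms (EAs) is whether they can solve independent easy problems together. Linear functions, which are sums of one-bit problems, are the classical positive example. The (1+1) EA solves them in $O(n\ln n)$ generations (Droste et al., 2002; see Witt, 2013, for the leading constant). He and Yao (2004) obtained this bound by drift analysis, with a distance function that combines the two halves of the string. They also defined an Easy Class and a Hard Class of problems and characterised both by distance functions. This suggests a common extension of their results. Can the distance functions of two easy parts always be combined, at least when one part is linear?

The closest earlier work is by Doerr, Sudholt and Witt (2013b). They bounded the time for weighted sums of subfunctions with small ranges. They also gave a sum of at most $\sqrt n$ subfunctions many of which are optimised one after another, and proved that under additional assumptions such sequential behaviour is the worst possible. Neumann and Witt (2022) proved an $O(n\ln n)$ bound for sums of two monotonically transformed linear functions of comparable lengths. Janett and Lengler (2022) showed that two linear parts can obstruct each other, but with randomly changing weights and an increased mutation rate. For a fixed sum and the standard rate, we know of no earlier example of a superpolynomial loss.

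This paper shows that the loss can be exponential, and determines its worst case up to a constant factor in the exponent. For $m\le n$ and $Cn\ln n\le B\le2^n$, adding $m$ linear bits to an $n$-bit problem of time at most $B$ gives time $\exp(\Theta(\min\{n,mB/n\}))$ in the worst case. The lower bound holds from a uniformly random initial string, for an explicit function without local optima other than the global one. Hence the linear-function theorem does not survive the addition of one arbitrary easy block, even a block that needs only $O(n\ln n)$ generations.

Two ingredients of the construction are borrowed. Exponentially long paths go back to Horn et al. (1994). Paths on which improvements are frequent, and carry harmful flips of light bits with them, come from the hard monotone functions of Doerr et al. (2013a) and Lengler and Steger (2018). Here the damaged light bits serve as a reserve of fitness, somewhat like the demon of Creutz (1983). Repairing one of them pays for a downhill move that the EA would otherwise refuse.

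Section 2 fixes the model. Section 3 constructs a family of easy problems, and Section 4 analyses their sums with linear functions. Section 5 gives the matching upper bound and the consequences for the two classes. Section 6 concludes. The proofs are in the appendix.

## 2. Mathematical model

The (1+1) EA maximises a function $h:\{0,1\}^N\to\mathbb R$ by repeating two steps.

**Mutation:** Each bit of the current string $\xi_t$ is flipped independently with probability $q$. The standard rate is $q=1/N$.

**Selection:** The offspring becomes $\xi_{t+1}$ if its fitness is strictly larger. Otherwise $\xi_{t+1}=\xi_t$.

Let $\tau$ be the first time at which $\xi_t$ is optimal. At the standard rate, define
$$T(h)=\max_x \mathbf E[\tau\mid \xi_0=x].$$
Following He and Yao (2004), a family of problems is in the *Easy Class* if $T$ is polynomial in the string length, and in the *Hard Class* if $T$ is exponential.

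A distance function is a non-negative function $V$ that vanishes exactly at the optima. Its drift is $\mathbf E[V(\xi_t)-V(\xi_{t+1})\mid\xi_t]$. By Lemmas 1 and 3 of He and Yao (2004), $T(h)$ is the least value of $\max V$ among distance functions with drift at least 1 at all non-optimal strings. A lower bound on $T$ therefore applies to every such distance function.

For $f$ on $n$ bits and $g$ on $m$ bits, the *separable sum* is
$$(f\oplus g)(x,y)=f(x)+g(y).$$
Throughout, $1\le m\le n$ and $n$ is sufficiently large. Unless stated otherwise,
$$g(y)=\sum_{i=1}^m w_iy_i,\qquad w=\min_i w_i>0,\qquad W=\sum_{i=1}^m w_i. \tag{1}$$
We write $H$ for Hamming distance, $|u|$ for the number of ones in $u$, and $[\,\cdot\,]$ for the indicator of a condition. All constants, including those in asymptotic notation, are absolute.

Sections 3 and 4 allow any rate with
$$\frac1{4n}\le q\le\frac1N, \tag{2}$$
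where $N=n$ for $f$ and $N=n+m$ for $f\oplus g$. In particular, the two problems may be run at the same rate. Under (2), a given bit is the only one to flip with probability at least $q/e$. For a given pair of bits the probability is at least $q^2/e$.

## 3. A family of easy problems

The problems consist of exponentially many laps. Each lap has a main road that ends at an exit to the optimum, and a bypass that leads to the next lap. Between them lies a shallow ditch. On $f$ alone the EA refuses to enter the ditch, so it takes the exit. On $f\oplus g$ it is very likely to cross the ditch in every lap.

### 3.1. *A path of Hamming balls*

We use the following fact (Justesen, 1972, with padding by zeros). There are constants $\kappa>0$ and $0<\delta\le1/4$ such that for every large $b$ there is a binary code of length $b$ with at least $2^{\kappa b}$ words and minimum distance at least $\delta b$. It can be encoded, and decoded from fewer than $\delta b/2$ errors, in polynomial time.

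Fix an integer $S$ with $1\le S\le n$, and put
$$b=\lfloor n/5\rfloor,\quad r=\lfloor\delta b/6\rfloor,\quad K=2S+3,\quad L=\lceil2^{\kappa b/2}\rceil,\quad M=KL.$$
Then $r=\Theta(n)$ and $r\le b/24$. Let $c_{-3},c_{-2},\dots,c_M$ be the first $M+4$ codewords. Their pairwise distances are at least $6r$.

Split $x\in\{0,1\}^n$ as $x=(z,u,v)$ with $z=(z_0,z_1,z_2)$. The blocks $z_0,z_1,z_2,u$ have length $b$, and $v$ has length $n-4b\ge b$. Subscripts of $z$ are read modulo 3.

Say that $z$ *matches* $i$ if $H(z_i,c_i)\le r$. The *stage* of $z$ is the largest $\ell\in\{0,\dots,M\}$ such that $z$ matches both $\ell-2$ and $\ell-1$. It is undefined if there is no such $\ell$. For a string of stage $\ell$, write
$$a=H(z_\ell,c_\ell),\qquad \ell=\lambda K+j\quad(0\le j<K),$$
and call $\lambda$ its *lap*. If $\ell<M$, then $a>r$. Thus two blocks record the stage while the third moves towards the next codeword. The string $z^\circ=(c_{-3},c_{-2},c_{-1})$ has stage 0.

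LEMMA 1. *Let $z$ and $z'$ have stages $\ell$ and $\ell'$, and let $H(z,z')<r$. Then $|\ell-\ell'|\le1$. If $\ell'=\ell+1$, then $z'$ has $a>4r$.*

### 3.2. *The fitness function*

Each string receives a type and a rank from the first applicable row of the following table. The four middle rows also require that $v=\mathbf 0$ and that the stage is defined and less than $M$. Here $\operatorname{bin}(z)$ is the integer with binary digits $z$, and $d=H(z,z^\circ)+|v|$.

| Type | Condition | Rank |
|---|---|---|
| summit | $\lvert u\rvert\le r$, and at least one of: $v=\mathbf 1$; $\ell=M$; $j=2S+1$ with $u=\mathbf 0$ | $(2,\ \lvert v\rvert,\ -[v=\mathbf 1]\cdot(\lvert z\rvert+\lvert u\rvert))$ |
| reset | $j=0$ and $\lvert u\rvert\le r$ | $(1,\lambda,0,0,-\lvert u\rvert,-a)$ |
| pump | $j\in\{1,3,\dots,2S-1\}$ and $u=\mathbf 0$ | $(1,\lambda,0,j,-a,\operatorname{bin}(z))$ |
| flat | $j\in\{2,4,\dots,2S\}$, and either $u=\mathbf 0$, or $0<\lvert u\rvert<r$ with $a\le4r$ | $(1,\lambda,0,j)$ |
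| bypass | $j\ge2$ and $\lvert u\rvert=r$ | $(1,\lambda,1,j,-a)$ |
| outside | all other strings | $(0,\ -d,\ -[d=0]\cdot\lvert u\rvert)$ |

Ranks are padded with zeros to length six and compared lexicographically. Their entries have absolute value at most $2^n$. Reading them as signed digits in base $2^{n+2}$ gives an integer $R(x)$ with the same order.

The flat strings with $u\ne\mathbf 0$ form the *ditch*. Define
$$\varphi(x)=\begin{cases}-a/(4n),&x\text{ flat with }u=\mathbf 0,\\ -3/4+|u|/(4n),&x\text{ in the ditch},\\ 0,&\text{otherwise},\end{cases}$$
and
$$f(x)=(W+w)R(x)+w\,\varphi(x). \tag{3}$$
Both $R$ and $\varphi$ can be computed in polynomial time, and $f$ depends on $g$ only through $w$ and $W$. Since $-3/4<\varphi\le0$, the following properties hold.

**(P1)** On both $f$ and $f\oplus g$, an offspring of higher rank is accepted and one of lower rank is rejected, whatever happens to $y$.

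**(P2)** The $f$-values of flat strings of one stage differ by less than $w$. Those in the ditch are lower than those with $u=\mathbf 0$.

### 3.3. *Analysis of the (1+1) EA for $f$*

Call a mutation *short* if it flips fewer than $r$ bits of $x$. The *truncated EA* is the EA modified to reject all other mutations. A mutation fails to be short with probability at most
$$\binom nr q^r\le \frac1{r!}\le e^{-n}, \tag{4}$$
and the two algorithms agree until this happens.

LEMMA 2. *For the truncated EA on $f$ or on $f\oplus g$, only the following moves of $x$ are possible from the four middle types.*

1. *From a reset string: to a reset string of the same stage, or to a pump string of the next stage.*
2. *From a pump string: to a pump string of the same stage, or to a flat string of the next stage with $u=\mathbf 0$.*
3. *From a flat string: to a flat string of the same stage, to a bypass string of the same lap, or to a string of the next stage with $u=\mathbf 0$. The last is a pump string if $j<2S$ and a summit string if $j=2S$.*
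4. *From a bypass string: to a bypass string of the same lap, or to stage $(\lambda+1)K$. The latter gives a reset string if $\lambda+1<L$ and a summit string otherwise.*

When the last move in item 3 occurs, we say that the EA *passes* the flat stage.

THEOREM 1. *The function $f$ has the unique optimum $x^*=(\mathbf 0,\mathbf 0,\mathbf 1)$, and every other string has a better Hamming neighbour. At any rate satisfying (2), and from every initial string, the EA on $f$ has*
$$\mathbf E[\tau\mid\xi_0]=O(n(S+\ln n)).$$

## 4. Drift analysis for the sum with a linear function

The three lemmas of this section concern the truncated EA on $f\oplus g$. Let $k$ be the number of zeros in $y$. They hold for every initial $y$.

### 4.1. *Analysis of a pump stage*

In a pump stage every improvement of $x$ outweighs all of $g$. This creates zeros in $y$.

LEMMA 3. *There is a constant $\alpha>0$ with the following property. Start from a pump string with $a>4r$, and let $\sigma$ be the time at which its stage is left. Then for all $\theta\in(0,1]$,*
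$$\mathbf E[\theta^{k_\sigma}]\le(1-\alpha(1-\theta))^m+e^{-\Omega(n)}.$$

### 4.2. *Analysis of a flat stage*

The ditch begins only at $a=4r$. This keeps the EA on $f$ from entering it directly from a pump stage. The zeros of $y$ must therefore survive for a while. We bound the length of the stage by the drift of
$$V=a+4(r-|u|)+2k. \tag{5}$$

LEMMA 4. *Start from any flat string, and let $\sigma$ be the time at which the flat strings of its stage are left. Then $\mathbf E[\sigma]=O(n)$, and $\mathbf P(\sigma>C_2n)\le e^{-n}$ for an integer constant $C_2$.*

Once $a\le4r$, every flip of a zero of $y$ offers a chance to cross the ditch.

LEMMA 5. *There is a constant $\beta\in(0,1)$ such that, from a flat string with $a>4r$ and with $k$ zeros in $y$, the stage is passed with probability at most $(1-\beta)^k+e^{-\Omega(n)}$.*

By Lemma 1, a stage entered from the preceding one starts with $a>4r$. Apply Lemma 3 with $\theta=1-\beta$, followed by Lemma 5. From a pump string with $a>4r$ and any $y$, this gives
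$$\mathbf P(\text{the next flat stage is passed})\le(1-\alpha\beta)^m+e^{-\Omega(n)}\le e^{-\gamma m} \tag{6}$$
for a constant $\gamma>0$. The last step uses that, for constant $\gamma>0$, large $n$ and $1\le\mu\le n$,
$$e^{-2\gamma\mu}+e^{-2\gamma n}\le e^{-\gamma\mu}(e^{-\gamma}+e^{-\gamma n})\le e^{-\gamma\mu}. \tag{7}$$

An exit can be taken only after $S$ successive passes. This yields the lower bound for the EA without truncation.

THEOREM 2. *There is a constant $c>0$ with the following property. Run the EA on $f\oplus g$ from a uniformly random string, at any rate satisfying (2). For every integer $t\ge0$,*
$$\mathbf P(x=x^*\text{ at some time}\le t)\le(t+1)\exp(-c\min\{n,mS\}).$$
*In particular, $\mathbf E[\tau]\ge\frac12\left(\exp(c\min\{n,mS\})-1\right)$.*

## 5. Separable sums in general: consequences for the problem classification

### 5.1. *Sums of easy problems*

The next theorem shows that no construction can do substantially better.

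THEOREM 3. *Let $f$ be any function on $n$ bits with $T(f)\le B$, where $B\ge n\ln n$. For any function $g$ on $m\le n$ bits, linear or not,*
$$T(f\oplus g)\le\exp(O(mB/n)).$$
*If $g$ has the form (1) and $B\le2^n$, then also $T(f\oplus g)\le\exp(O(n))$.*

Together, Theorems 1–3 give the main result.

THEOREM 4. *There is a constant $C$ such that, for every linear function $g$ with positive weights on $1\le m\le n$ bits and every $B$ with $Cn\ln n\le B\le2^n$,*
$$\max\{T(f\oplus g);\ f:\{0,1\}^n\to\mathbb R,\ T(f)\le B\}=\exp\left(\Theta\left(\min\left\{n,\frac{mB}{n}\right\}\right)\right).$$

Two special cases describe how stable the Easy Class is.

**One extra bit.** Every family with $T(f)=O(n\ln n)$ stays in the Easy Class. For every $B=\omega(n\ln n)$, some easy family with $T(f)\le B$ leaves it. Some family with $T(f)=O(n^2)$ enters the Hard Class, with time $e^{\Omega(n)}$.

**Problems as fast as linear functions.** For $B=Cn\ln n$ and $m\le n/\ln n$, the worst time is $n^{\Theta(m)}$. So a bounded number of linear bits is always safe, an unbounded number is not, and about $n/\ln n$ bits suffice for time $e^{\Omega(n)}$.

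In the last case both parts have distance functions of size $O(n\ln n)$ with drift at least 1, whereas every such distance function for the sum is exponentially large. The two parts can even be equal.

THEOREM 5. *There is a function $h$ on $2n$ bits with $T(h)=O(n\ln n)$ and $T(h\oplus h)=e^{\Omega(n)}$.*

Unlike Theorem 2, this lower bound is proved only for the worst initial string, as in the definition of the Hard Class.

### 5.2. *Sums involving a hard problem*

If the exit is placed behind the ditch, the same mechanism helps the EA. So one bit can also move a problem from the Hard Class to the Easy Class.

THEOREM 6. *For every linear function $g$ with positive weights on $1\le m\le n$ bits, there is a function $\tilde f$ on $n$ bits with $T(\tilde f)=e^{\Omega(n)}$ and $T(\tilde f\oplus g)=O(n\ln n)$.*

## 6. Conclusions and discussions

For the (1+1) EA, neither the Easy Class nor the Hard Class is closed under adding one linear bit. Distance functions exist for all easy problems, but in general they cannot be combined at polynomial cost. The exponent $mB/n$ in Theorem 3 comes from waiting until the extra bits happen to stay untouched for a whole run. Theorem 4 shows that this crude argument gives the right order of the exponent until the time reaches $e^{\Theta(n)}$.

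The functions used here are artificial and take exponentially many values. It remains open whether polynomials of bounded degree can behave in the same way, and what the corresponding bound is for population-based algorithms such as the $(n+n)$ EA.

## Appendix

We use the following consequences of (2): $1/21\le bq\le1/5$, $rq=\Omega(1)$ and, on $f\oplus g$, $mq\le1/2$. Put $t_0=\lfloor r/2\rfloor$. In $t_0$ generations the mean number of flips in $x$ is at most $r/2$. By the Chernoff bound,
$$\mathbf P(\text{at least }r\text{ flips in }x\text{ during }t_0\text{ generations})=e^{-\Omega(n)}. \tag{8}$$
Flips are always counted whether or not the offspring is accepted.

**Proof of Lemma 1.**

There are $i\in\{\ell-2,\ell-1\}$ and $i'\in\{\ell'-2,\ell'-1\}$ that are congruent modulo 3. The triangle inequality in their common block gives $H(c_i,c_{i'})<3r$. Hence $i=i'$ and $|\ell-\ell'|\le1$.

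If $\ell'=\ell+1$, the block $z'_{\ell+1}=z'_{\ell-2}$ is at distance less than $2r$ from $c_{\ell-2}$. Its distance from $c_{\ell+1}$ therefore exceeds $4r$. ∎

**Proof of Lemma 2.**

The parent has $v=\mathbf 0$, so a short mutation cannot give $v=\mathbf 1$. Outside strings are rejected by (P1). Thus an accepted offspring has a stage, and by Lemma 1 this differs from the parent's stage by at most one. Also, no short mutation connects $u=\mathbf 0$ with $|u|=r$.

1. The stage before a reset stage, if there is one, has $j=2S+2$. It contains only outside strings and bypass strings of the previous lap, all of lower rank. Apart from outside strings, the reset stage contains only reset strings and the next stage only pump strings.

2. Bypass strings are out of reach. The other strings of the preceding stage have lower rank. An offspring in the next stage has $a>4r$, so it is not in the ditch.

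3. All strings of the preceding stage have lower rank, except bypass strings. The strings of the same and the next stage that are not outside are those listed.

4. The reset, pump and flat strings of the same lap have lower rank. Its summit strings with $v\ne\mathbf 1$ have $u=\mathbf 0$ and are out of reach. Only the listed strings remain. ∎

**Proof of Theorem 1.**

Call the following bits *useful*.

- Outside with $d>0$: the bits where $(z,v)$ differs from $(z^\circ,\mathbf 0)$.
- Outside with $d=0$ (so $|u|>r$), or reset with $u\ne\mathbf 0$: the ones of $u$.
- Reset, pump or flat with $u=\mathbf 0$, or bypass: the $a>r$ bits where $z_\ell$ differs from $c_\ell$.
- Ditch: the zeros of $u$.
- Summit: the zeros of $v$ if there are any, and otherwise the ones of $z$ and $u$.

In the third case, flipping a useful bit preserves the matches with $\ell-2$ and $\ell-1$. By Lemma 1, it lowers $a$ or advances the stage by one. The table now shows that flipping a single useful bit always raises the rank, or keeps the rank and raises $\varphi$. Every $x\ne x^*$ has a useful bit, which proves the first claim.

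Consider the truncated EA on $f$. Among outside strings, first $d$ and then $|u|$ is reduced. The quantity being reduced never increases. When it equals $i$, it decreases or the EA leaves the outside strings with probability at least $iq/e$. The mean time spent outside is thus at most $2\sum_{i\le n}e/(iq)=O(n\ln n)$. The same argument applies to the summit, and to a reset stage until $u=\mathbf 0$.

In the third case above, $a$ never increases while the EA stays in the same type and stage. Progress has probability at least $rq/e=\Omega(1)$, so the mean stay is $O(n)$. In the ditch, $|u|$ does not decrease until the ditch is left. Progress again has constant probability, so the mean stay is $O(n)$. As fitness never decreases, none of these sets is entered twice.

The first lap visited therefore takes mean time $O(n(S+\ln n))$. By Lemma 2, it ends at the summit or at a reset string. From a reset string the EA enters each flat stage with $u=\mathbf 0$. It never enters the ditch, by (P2), and so cannot reach the bypass. Hence it reaches the summit in this second lap.

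The truncated EA thus has mean hitting time at most some integer $B_0=O(n(S+\ln n))$ from every string. By Markov's inequality and (4), the true EA succeeds within $2B_0$ generations with probability at least $1/2-2B_0e^{-n}\ge1/3$, again from every string. Its mean hitting time is at most $6B_0$. ∎

**Proof of Lemma 3.**

A pump string shares its rank with no other string. By (P1), a mutation that changes $x$ is therefore accepted exactly when it is short and raises the rank. Call such a generation *active*. The path of $x$ up to $\sigma$, the time $\sigma$ and the set of active generations depend only on the flips in $x$.

In each generation select $r$ useful bits by a fixed rule; after $\sigma$, select any $r$ bits of $x$. Call the generation *lucky* if exactly one bit of $x$ flips and it is a selected bit. Generations are lucky independently, with probability $rq(1-q)^{n-1}=\Omega(1)$.

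A lucky generation within the stage is active, and it lowers $a$ or ends the stage. Since $a\le b$ never rises, the stage ends by the $b$-th lucky generation. By (8), it lasts more than $t_0$ generations except with probability $e^{-\Omega(n)}$. Chernoff bounds now give constants $c_1,C_1>0$ such that, except with probability $e^{-\Omega(n)}$, we have $\sigma\le C_1n$ and at least $c_1n$ generations of the stage are active.

Condition on flips in $x$ with these two properties. A zero of $y$ is still zero at time $\sigma$ if it never flips. This has probability at least $(1-q)^{C_1n}$. A one of $y$ ends as zero if it flips exactly once, in an active generation. This has probability at least $c_1nq(1-q)^{C_1n}$. Both bounds are at least a constant $\alpha>0$, and the events for different bits are independent. Hence the conditional mean of $\theta^{k_\sigma}$ is at most $(1-\alpha+\alpha\theta)^m$. ∎

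**Proof of Lemma 4.**

For a generation that stays among the flat strings of the stage, let $G_a$ be the decrease of $a$, $G_u$ the increase of $|u|$, and $G_k$ the decrease of $k$. For the generation that leaves them, set all three to 1. Put $G=G_a+4G_u+2G_k$.

Firstly, we estimate $G_k$ by the usual argument for monotone functions at small rates (see Lengler and Steger, 2018). Let $A$ be the event that the mutation flips a zero of $y$ and is accepted. Let $X$ be the number of ones of $y$ that flip. By (P2), an accepted mutation that stays among the flat strings and flips no zero of $y$ leaves $y$ unchanged. Hence $G_k\ge[A]\,(1-X)$.

Cancelling the flip of a one of $y$ improves the offspring and so preserves $A$. Given $A$, each one of $y$ thus flips with probability at most $q$. Flipping a single zero of $y$ and nothing else is accepted, so $\mathbf P(A)\ge kq/e$. Therefore
$$\mathbf E[G_k]\ge(1-mq)\mathbf P(A)\ge\frac{kq}{2e}. \tag{9}$$

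Secondly, we estimate the other two terms.

*Case 1: $u=\mathbf 0$.* Here $G_u\ge0$. If no zero of $y$ flips, an accepted mutation cannot lower $f$, so $G_a\ge0$. A single useful flip gives $G_a=1$. Some zero of $y$ flips with probability at most $kq$. Independently of this, the mean number of flips in $z_\ell$ is $bq\le1/5$. Thus
$$\mathbf E[G]\ge\frac{rq}e-\frac{kq}5+\frac{kq}e\ge\frac{rq}e.$$

*Case 2: $0<|u|<r$.* Here $\mathbf E[G_a]\ge-bq$. A single useful flip gives $G_u=1$, and on average at most $rq$ ones of $u$ flip. As $r\le b/24$,
$$\mathbf E[G_u]\ge\frac{(b-r)q}e-rq\ge0.3\,bq,\qquad \mathbf E[G]\ge0.2\,bq\ge\frac{rq}e.$$

So $\mathbf E[G]\ge\varepsilon$ in every state, for a constant $\varepsilon>0$. We finish with the exponential moment method of Hajek (1982). If $Y$ is the total number of flips, then $|G|\le7Y$ and $\mathbf E[e^Y]\le e^{e-1}$. For a small constant $s>0$, Taylor's formula gives
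$$\mathbf E[e^{-sG}]\le1-s\varepsilon+\tfrac12s^2\,\mathbf E[G^2e^{s|G|}]\le e^{-s\varepsilon/2}.$$
On the event $\sigma>t$, the first $t$ values of $G$ add up to $V_0-V_t\le3n$, with $V$ from (5). Hence
$$\mathbf P(\sigma>t)\le\exp(3sn-s\varepsilon t/2),$$
which gives both claims. ∎

**Proof of Lemma 5.**

Let $\sigma$ be as in Lemma 4, and let $Q$ be the event that the stage is passed. For $t\le\sigma$, let $D_t$ count the flips of zeros of $y$ in those of the first $t$ generations whose parent has $a\le4r$. Put $D=D_\sigma$ and $\eta=1/250$.

Firstly, we show that
$$\Psi_t=(1+\eta)^{D_t}\,2^{-|u_t|},$$
stopped at $\sigma$, is a supermartingale. Suppose $y$ currently has $k_t$ zeros. Let $Z$ be the number of them that flip, and $J$ the number of ones of $u$ that flip. In every generation, including the last,
$$\Psi_{t+1}/\Psi_t\le U:=(1+\eta)^Z2^J,\qquad \mathbf E[U]=(1+\eta q)^{k_t}(1+q)^{|u|}.$$
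Note that $U\ge1$.

*Case 1: $a>4r$.* Then $u=\mathbf 0$ and $D_t$ does not change, so the ratio is at most 1.

*Case 2: $a\le4r$ and $u=\mathbf 0$.* With probability at least $k_tbq^2/e$, the mutation flips one zero of $y$, one bit of $u$ and nothing else. The offspring is in the ditch. It gains at least $w$ in $g$ and, by (P2), loses less than $w$ in $f$. So it is accepted and the ratio equals $U/2$. The mean ratio is at most
$$1+2\eta k_tq-\frac{k_tq}{42e}\le1.$$

*Case 3: $0<|u|<r$.* With probability at least $(b-r)q/e$, the mutation flips one zero of $u$ and nothing else. It is accepted and the ratio equals $U/2$. Since $\mathbf E[U]\le e^{\eta/2+rq}\le1+\eta+2rq$, the mean ratio is at most
$$1+\eta+2rq-\frac{(b-r)q}{2e}\le1+\eta-0.09\,bq\le1.$$

We have $\Psi_0=1$, and $u_\sigma=\mathbf 0$ on $Q$. Optional stopping for non-negative supermartingales gives
$$\mathbf E\big[(1+\eta)^D[Q]\big]\le1. \tag{10}$$

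Secondly, we show that $D$ is unlikely to be small on $Q$. Let $\rho$ be the minimum of $\sigma$ and the first time at which $a\le3r$. Passing requires $H(z_\ell,c_\ell)\le r$, and each step changes this distance by less than $r$. So on $Q$ we have $\rho<\sigma$ and $2r<a_\rho\le3r$.

Let $I$ be the set of initial zeros of $y$ that have not flipped by time $\rho$. Let $D'$ be the number of bits of $I$ that flip during the next $t_0$ generations. Suppose that $Q$ holds and that fewer than $r$ flips occur in $x$ during these generations. Then the EA remains among the flat strings with $r<a<4r$ throughout. The first flip of each bit of $I$ is counted in $D$, so $D\ge D'$.

Put $p_1=1-(1-q)^{t_0}=\Omega(1)$ and $\theta=1-p_1\eta/(1+\eta)$. Given the history up to $\rho$, the mean of $(1+\eta)^{-D'}$ is $\theta^{|I|}$.

If $\sigma\le C_2n$, then $I$ contains every initial zero that does not flip in the first $C_2n$ generations. The number of these is binomial with parameters $k$ and $p_2=(1-q)^{C_2n}=\Omega(1)$. By Lemma 4 and (8),
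$$\mathbf E\big[(1+\eta)^{-D}[Q]\big]\le(1-p_2(1-\theta))^k+e^{-\Omega(n)}. \tag{11}$$

By the Cauchy–Schwarz inequality, $\mathbf P(Q)^2$ is at most the product of the left sides of (10) and (11). Since $p_2(1-\theta)=\Omega(1)$, taking square roots proves the lemma. ∎

**Proof of Theorem 2.**

Take $c$ so small that $L\ge e^{cn}$. The claim is then trivial for $t\ge L$, so let $t<L$. By (4), we may consider the truncated EA at a cost of $te^{-n}$ in probability.

Firstly, we find where the EA leaves the outside strings. Consider an auxiliary process with the same initial string and the same flips. It accepts a short mutation exactly when this lowers $d$, or keeps $d$ and raises $g$. Its decisions do not depend on the initial $u$. So $u$ is uniformly distributed in its initial string and in each offspring. Since $r\le b/24$, each of these strings has $|u|\le r$ with probability $e^{-\Omega(n)}$.

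All strings with $|u|>r$ are outside. The truncated EA therefore agrees with the auxiliary process as long as the parent has $d>0$ and no string with $|u|\le r$ has appeared. Except with probability $(t+1)e^{-\Omega(n)}$, it either stays outside up to time $t$ or first reaches an outside string with $d=0$.

In the second case $(z,v)=(z^\circ,\mathbf 0)$ for as long as the EA stays outside. A short mutation cannot give $v=\mathbf 1$ or make $z$ match any $i\ge0$. So the EA can leave the outside strings only for a reset string of lap 0.

Secondly, we follow the laps. Stage $M$ cannot be reached in $t<L$ generations. By Lemma 2, reaching the summit then requires passing all $S$ flat stages in one of the first $t$ laps. Each pump stage is entered with $a>4r$. By (6) and the strong Markov property, a given lap succeeds with probability at most $e^{-\gamma mS}$.

The total probability is at most $(t+1)(e^{-\gamma mS}+e^{-\Omega(n)})$. Inequality (7) with $\mu=\min\{n,mS\}$ and a suitable constant gives the first claim. The second follows from $\sum_{t\ge0}\max\{0,1-(t+1)p\}\ge(1/p-1)/2$ for $0<p\le1$. ∎

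**Proof of Theorem 3.**

Let $N=n+m$ and $t=\lceil4B\rceil$, and fix an initial string $(x,y)$. Run the EA on $f$ from $x$ for $t$ generations at rate $1/n$. By two applications of Markov's inequality, with probability at least $1/2$ it ends at an optimum and flips at most $4t$ bits in total.

Apply any such sequence of mutations to $(x,y)$, with no flips in $y$. The EA on $f\oplus g$ then makes the same moves in $x$. For a mutation with $i$ flips, the ratio of its probabilities in the two algorithms is
$$\left(\frac{n-1}{N-1}\right)^i\frac{(1-1/N)^N}{(1-1/n)^n}\ge\left(\frac{n-1}{N-1}\right)^i\ge e^{-im/(n-1)}. \tag{12}$$
So $x$ is optimal after $t$ generations with probability at least $\frac12e^{-4tm/(n-1)}$. One more generation makes $y$ optimal and keeps $x$ with probability at least $N^{-m}/e$. Repeating these $t+1$ generations gives
$$T(f\oplus g)\le2e(t+1)N^me^{4tm/(n-1)}=\exp(O(mB/n)),$$
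where we used $B/n\ge\ln n$.

For the second claim, the EA on $f$ improves any non-optimal $x$ with probability at least $1/B$, since otherwise $T(f)>B$. The ratio in (12) is at least $3^{-n}$. A non-optimal $y$ can be improved by a single flip. Hence every non-optimal $(x,y)$ is improved with probability at least $\min\{3^{-n}/B,\,1/(eN)\}$. There are fewer than $2^N\le4^n$ improvements, so $T(f\oplus g)\le\exp(O(n))$. ∎

**Proof of Theorem 4.**

The upper bound is Theorem 3. Let $C'\ge1$ be a constant for the bound in Theorem 1, and put $C=4C'$. Take $f$ from (3) with
$$S=\min\{n,\lfloor B/(2C'n)\rfloor\}\ge\ln n.$$
Then $T(f)\le C'n(S+\ln n)\le B$ and $mS\ge\min\{n,mB/(Cn)\}$. Theorem 2 gives the lower bound. ∎

**Proof of Theorem 5.**

Take $f$ from (3) with $S=1$, $m=n$ and $g(y)=|y|$. Choose $\Gamma>\max f-\min f$ and define
$$h(x,y)=f(x)+[x=x^*]\cdot(\Gamma+|y|).$$
On $h$, the part $x$ follows the EA on $f$ at rate $1/(2n)$ until $x=x^*$. After that $x$ is fixed, and the number $k$ of zeros in $y$ never rises and falls with probability at least $k/(2en)$. Theorem 1 gives $T(h)=O(n\ln n)$.

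Start the EA on $h(x,y)+h(x',y')$ with $x'=x^*$ and all other bits uniformly random. Its rate is $1/(4n)$. Let $\tau'\le\tau$ be the first generation whose offspring has $x=x^*$, with $\tau'=0$ if this holds initially.

Before generation $\tau'$, any mutation that changes $x'$ is rejected, by the choice of $\Gamma$. In the other generations, $(x,y')$ follows the EA on $f\oplus g$ at rate $1/(4n)$. Given any positive value of $\tau'$, that generation leaves $x'$ untouched with probability $(1-1/(4n))^n\ge3/4$. In this case the embedded EA reaches $x^*$ within $\tau'$ of its own generations. Theorem 2 yields
$$\mathbf P(\tau'\le t)\le\tfrac43(t+1)e^{-cn},$$
and hence $T(h\oplus h)=e^{\Omega(n)}$. ∎

**Proof of Theorem 6.**

Change the construction in two ways. Use a single long lap, with $L=1$ and $S=\lceil2^{\kappa b/2}\rceil$. Also add "$j\ge2$ with $|u|=r$" to the alternatives defining summit strings, so that all bypass strings become summit strings. Define $\tilde f$ by (3).

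Items 1–3 of Lemma 2 still hold, with the new summit strings in place of bypass strings. The proofs of Lemmas 3–5 do not involve $S$ or $L$. About bypass strings they use only that these have $|u|=r$ and outrank the flat strings of their lap. So these lemmas and (6) remain valid.

Start the truncated EA on $\tilde f$ at $(z^\circ,\mathbf 0,\mathbf 0)$. By (P1) and (P2) it keeps $u=\mathbf 0$ until it reaches the summit. It must therefore go through more than $2S$ stages, one at a time. By (4), the true EA agrees with it for $2S$ generations with probability $1-o(1)$. Hence $T(\tilde f)=e^{\Omega(n)}$.

Now run the truncated EA on $\tilde f\oplus g$ from any string. By (P1), the estimates in the proof of Theorem 1 still give mean time $O(n\ln n)$ outside, in the reset stage, and on the summit until $x=x^*$. They also give $O(n)$ for each pump stage. Each flat stage takes mean time $O(n)$ by Lemma 4. A flat stage that is not passed now ends at the summit. By (6), the mean number of pump and flat stages visited is $O(1)$.

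Once $x=x^*$, every change of $x$ is rejected. The argument for (9) then shows that $k$ has drift at least $kq/(2e)$. The multiplicative drift theorem (Doerr et al., 2012) states that a process on $\{0,\dots,m\}$ with drift at least $\varepsilon k$ at value $k$ reaches 0 in mean time at most $(1+\ln m)/\varepsilon$. So $y$ is optimised in mean time $O(n\ln n)$.

The total mean time is $O(n\ln n)$ from every string. The truncation is removed as in the proof of Theorem 1. ∎

## References

Creutz M (1983) Microcanonical Monte Carlo simulation. Physical Review Letters 50(19): 1411–1414

Doerr B, Johannsen D and Winzen C (2012) Multiplicative drift analysis. Algorithmica 64(4): 673–697

Doerr B, Jansen T, Sudholt D, Winzen C and Zarges C (2013a) Mutation rate matters even when optimizing monotonic functions. Evolutionary Computation 21(1): 1–27

Doerr B, Sudholt D and Witt C (2013b) When do evolutionary algorithms optimize separable functions in parallel? In: Proc. of Foundations of Genetic Algorithms XII, pp. 51–64. ACM

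Droste S, Jansen T and Wegener I (2002) On the analysis of the (1+1) evolutionary algorithm. Theoretical Computer Science 276(1–2): 51–81

Hajek B (1982) Hitting-time and occupation-time bounds implied by drift analysis with applications. Advances in Applied Probability 14(3): 502–525

He J and Yao X (2004) A study of drift analysis for estimating computation time of evolutionary algorithms. Natural Computing 3: 21–35

Horn J, Goldberg DE and Deb K (1994) Long path problems. In: Parallel Problem Solving from Nature III, pp. 149–158. Springer

Janett D and Lengler J (2022) Two-dimensional drift analysis: Optimizing two functions simultaneously can be hard. arXiv:2203.14547

Justesen J (1972) A class of constructive asymptotically good algebraic codes. IEEE Transactions on Information Theory 18(5): 652–656

Lengler J and Steger A (2018) Drift analysis and evolutionary algorithms revisited. Combinatorics, Probability and Computing 27(4): 643–666

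Neumann F and Witt C (2022) Runtime analysis of the (1+1) EA on weighted sums of transformed linear functions. arXiv:2208.05670

Witt C (2013) Tight bounds on the optimization time of a randomized search heuristic on linear functions. Combinatorics, Probability and Computing 22(2): 294–318
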